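# Censored Quantile Regression with Many Controls and Few Measured Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal score for censored quantile regression with unknown censoring points is a sum of two terms. One needs the outcome and the other needs only the censoring status. This paper asks how accurately a treatment coefficient can be estimated when status is seen for $M$ units and outcomes can be measured for $N$ of them. Suppose that $s$ coefficients are nonzero, the selection probability is known to accuracy $\varepsilon$, and the regressors are not collinear at the margin of censoring. I show that the minimax mean squared error over all estimators and two-phase designs is, up to logarithms,
$$
\frac1M+\frac{s}{N^2}+\frac{\varepsilon}{N}+\min\Big\{\varepsilon^2,\frac1{\sqrt{MN}}\Big\}.
$$
In the $(MN)^{-1/2}$ regime I find the exact constant, which comes from a least fourth powers projection of the treatment on the controls. I also find exact constants for random sampling. There, a known selection probability gives a variance proportional to $1/\{N\log(N/s)\}$. The proposed estimator solves two convex programs and yields uniformly valid confidence intervals.

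## 1 Introduction

It is often much cheaper to learn whether an outcome is censored than to learn its value. A register may show who works or who holds an account, while wages and balances must be collected by survey. The censoring point, such as a reservation wage, usually differs across people and is not recorded. Buchinsky and Hahn (1998) estimate the latent $\tau$-quantile in this situation by a quantile regression whose level depends on the selection probability $\pi$, the probability of being uncensored. Hong (2023) extends their estimator to many controls by adding a term that removes the first-order effect of estimating $\pi$. Both papers treat $\pi$ as a nuisance and obtain the rate $\sqrt N$.

I ask what information about $\pi$ is worth, and whose outcomes should be measured once it is available. The answer is that it changes the rate of convergence. The outcomes to measure are those of units with $\pi$ just above $1-\tau$, which two-step procedures commonly trim away.

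To see why, consider units with $\pi\approx1-\tau+\lambda$. Their latent $\tau$-quantile is a quantile of the observed outcomes at a level of order $\lambda$, so $N$ outcomes locate it with variance of order $\lambda/N$. The level itself must be learned, and the $M\lambda$ statuses of such units determine it with variance of order $1/(M\lambda)$. These errors balance at $\lambda=\sqrt{N/M}$, where $N$ outcomes are worth $\sqrt{MN}$ ordinary observations.

Two things stop $\lambda$ from shrinking further. Units cannot be placed closer to the margin than the error $\varepsilon$ in the estimate of $\pi$. Also, only about $N\lambda$ outcomes fall below the quantile, and $s$ free coefficients can absorb $s$ of them. The theorems below make this calculation exact and show that no other design or estimator does better.

### 1.1 Literature review

Censored quantile regression goes back to Powell (1986), and Newey and Powell (1990) give its efficiency bound for known censoring points. Two-step versions include Buchinsky and Hahn (1998), Khan and Powell (2001) and Chernozhukov and Hong (2002). Bradic and Guo (2016) and Hong (2023) allow many controls, the latter building on Chernozhukov et al. (2018) and Belloni, Chernozhukov and Kato (2019). All of these estimate a single coefficient at rate $\sqrt N$. My question is the counterpart of one posed by Hahn (1998), who showed that knowing the propensity score does not lower the efficiency bound for the average treatment effect.

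Two-phase sampling dates to Neyman (1938). Robins, Rotnitzky and Zhao (1994) and Chen, Hong and Tarozzi (2008) derive efficient estimators, Kallus and Mao (2020) let the measured fraction vanish, and Zrnic and Candès (2024) and Ma and Candès (2026) optimize the sampling probabilities. These papers study regular problems, in which the gain appears in the asymptotic variance.

Faster rates near the edge of a support are familiar from parametric and extremal quantile models. See Woodroofe (1972), where the rate $\sqrt{N\log N}$ appears, Smith (1994) and Chernozhukov (2005). In the present model the edge is an unrestricted function, and it becomes informative only through $\pi$.

I borrow several tools. The debiasing program is that of Javanmard and Montanari (2014). Treating a first-stage estimate as given, with only its accuracy known, follows Balakrishnan, Kennedy and Wasserman (2023). The lower bounds use the van Trees inequality (Gill and Levit, 1995) and the least informative exponential tail of Huber (1964).

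To my knowledge, two contributions are new. The first is the minimax rate over two-phase designs for this model, with an exact constant and an explicit optimal design. The second is an exact bound under random sampling whose leading constant depends on the number of relevant controls. In regular sparse models the controls enter the bound only through the projection of the treatment on them (Janková and van de Geer, 2018).

### 1.2 Plan of the paper

Section 2 describes the model and the data. Section 3 gives the estimator and the main results, Section 4 works through an example, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* Limits are taken as $N\to\infty$, and the other sizes and distributions may depend on $N$. I write $\ell=\log N$, $\bar\tau=\tau(1-\tau)$ and $\iota=(1,0,\dots,0)'$. The Euclidean norm is $\|\cdot\|$. The relation $a\lesssim b$ means that $a/b$ is bounded by a constant free of $N$, and $a\asymp b$ means $a\lesssim b\lesssim a$. An event holds *with overwhelming probability* if its complement has probability $O(N^{-A})$ for every $A$.

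## 2 Censored quantile regression with two-phase data

### 2.1 Unknown censoring points

Fix $\tau\in(0,1)$. The latent outcome satisfies
$$
y_i^*=d_i\theta_0+x_i'\beta_0+e_i=w_i'\gamma_0+e_i,\qquad Q_\tau(e_i\mid d_i,z_i)=0. \tag{1}
$$
Here $d_i$ is the treatment, $x_i$ collects transformations of the characteristics $z_i$, and $w_i=(d_i,x_i')'\in\mathbb R^p$. The error has conditional density $f_e(\cdot\mid d_i,z_i)$. The target is $\theta_0$.

The censoring point $c_i$ is an unknown function of $(d_i,z_i)$ and is never recorded. Let $t_i=I(y_i^*>c_i)$ and $\pi_i=P(t_i=1\mid d_i,z_i)$. The outcome $y_i=y_i^*$ can be measured only if $t_i=1$. When $\pi_i>1-\tau$, the index $w_i'\gamma_0$ is the conditional quantile of the uncensored outcomes at level $\{\pi_i-(1-\tau)\}/\pi_i$.

### 2.2 Two-phase setting

The analyst has a fixed function $\hat\pi_i\in(0,1)$ of $(d_i,z_i)$, fitted for instance on a separate sample of statuses. It satisfies $|\hat\pi_i-\pi_i|\le\varepsilon$, and $\varepsilon=0$ means that $\pi$ is known. Define
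$$
u_i=\hat\pi_i-(1-\tau),\qquad \hat h_i=u_i/\hat\pi_i,\qquad X_i=(w_i,u_i).
$$
I call $\{u=0\}$ the *margin* and write $g$ for the density of $u_i$ near it. For $u_i>0$ let $f_i=f(X_i)=E[f_e(0\mid d_i,z_i)\mid X_i]$.

Phase one reveals $(X_i,t_i)$ for $M$ i.i.d. units. A *design* chooses indicators $R_1,\dots,R_M$ as a possibly randomized function of these data, subject to $E\sum_iR_it_i\le N$ under every distribution in the model. Phase two reveals $y_i$ whenever $R_it_i=1$. *Random sampling* is the design with i.i.d. Bernoulli$(N/M)$ indicators. For $M=N$ it gives the usual single sample.

## 3 The two-phase estimator

### 3.1 The score

The estimator uses independent draws $R_i\sim\text{Bernoulli}(\rho_i)$ with $\rho_i=\rho(X_i)$. For $j\in\{0,1\}$ define
$$
\psi_i(\gamma)=\frac{R_i}{\rho_i}A_i(\gamma)+j\,(t_i-\hat\pi_i)\frac{1-\tau}{\hat\pi_i},\qquad A_i(\gamma)=t_i\{\hat h_i-I(y_i\le w_i'\gamma)\}. \tag{2}
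$$
With $\rho_i=1$, the choice $j=0$ gives the residual of Buchinsky and Hahn (1998), and $j=1$ gives the residual in the orthogonal score of Hong (2023). The working variance is
$$
V_i=\begin{cases}\bar\tau+(\rho_i^{-1}-1)(1-\tau)\hat h_i,&j=1,\\ \rho_i^{-1}(1-\tau)\hat h_i,&j=0.\end{cases}
$$

**Lemma 1.** *Let $\rho_i>0$ and $u_i>2\varepsilon$. If $j=1$, then*
$$
\psi_i(\gamma)=\{t_iI(y_i>w_i'\gamma)-(1-\tau)\}+(R_i/\rho_i-1)A_i(\gamma). \tag{3}
$$
*For either value of $j$,*
$$
|E[\psi_i(\gamma_0)\mid X_i]|\le(1-j)\varepsilon,\qquad |E[\psi_i(\gamma_0)^2\mid X_i]-V_i|\le\varepsilon/\rho_i,\qquad \rho_iV_i\ge(1-\tau)u_i .
$$

By (3), $\hat\pi_i$ cancels from the orthogonal residual when every outcome is measured. This is the algebra behind the known first-order equivalence of the two-step estimators with Powell's. It also shows that the orthogonal score gains nothing from a known $\pi$. When outcomes are missing, the added variance is proportional to $\hat h_i$, which vanishes at the margin.

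### 3.2 Estimation algorithm

A *tuning* consists of $\rho(\cdot)$, $j$, a trimming level $b$, a strip width $\lambda$ and an effective sample size $n$. For a small constant $u_0$, the weights are $\omega_i=I(b<u_i\le u_0,\ \rho_i>0)/V_i$. Let $\varrho_h(x)=\{h-I(x\le0)\}x$.

**Algorithm**

1. Let $I_0$ contain the first $M_0=\lceil M/\ell\rceil$ units and let $I_1$ contain the rest.
2. Let $\hat\gamma=(\hat\theta,\hat\beta')'$ minimize $\mathcal L(\gamma)+\ell^3n^{-1/2}\|\gamma\|_1$ over $\|\gamma\|_\infty\le1$, where
$$
\mathcal L(\gamma)=\frac1{M_0\lambda}\sum_{i\in I_0:\,\lambda<u_i\le2\lambda}\Big\{\frac{R_it_i}{\rho_i}\varrho_{\hat h_i}(y_i-w_i'\gamma)-j(t_i-\hat\pi_i)\frac{1-\tau}{\hat\pi_i}w_i'\gamma\Big\}.
$$
3. Compute an estimate $\hat f$ of $f$ from $I_0$, and put $\hat H=n^{-1}\sum_{i\in I_1}\omega_i\hat f_i^2w_iw_i'$.
4. Let $\hat m$ minimize $m'\hat Hm$ subject to $\|\hat Hm-\iota\|_\infty\le1/(s\ell^4)$ and $\max_{i\in I_1}|w_i'm|\le\ell$. Set $\hat m=0$ if the constraints cannot be met.
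5. Report $\hat\sigma^2=\hat m'\hat H\hat m$ and the following estimate, truncated to $[-2,2]$:
$$
\tilde\theta=\hat\theta+\frac1n\sum_{i\in I_1}\omega_i\hat f_i\,(w_i'\hat m)\,\psi_i(\hat\gamma).
$$

**Comment 1. Choice of design.** For $k\in\{2,4\}$ define
$$
B_k=g(0)\min_\mu E\big[f^k(d-x'\mu)^k\mid u=0\big], \tag{4}
$$
and write $\delta_k=(1,-\mu_k')'$ for the minimizing direction. I use three tunings.

*Tuning A (a strip near the margin).* Let
$$
\lambda_0=\max\{N/M,\ \ell^4N\varepsilon^2,\ \ell^{10}s/N\},\qquad \lambda_1=\max\{\sqrt{N/M},\ \ell\varepsilon,\ \ell^{10}s/N\}.
$$
Take $b=\lambda=\min\{\lambda_0,\lambda_1,u_0/2\}$ and $n=N/\lambda$. Set $j=0$ if $\lambda=\lambda_0$ and $j=1$ otherwise. Let $\rho=c'N/(M\lambda)$ on $\lambda<u\le2\lambda$ and $\rho=0$ elsewhere, with $c'$ a small constant.

*Tuning B (the optimal design).* Fix a small $\eta>0$ and a sufficiently large constant $K_\eta$. Let $W=\eta+\min\{(fw'\delta_4)^2,K_\eta\}$ and
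$$
\rho=I(u>0)\frac{(\sqrt{\Lambda Wu}-u)_+}{\bar\tau},\qquad \Lambda^2=\frac{6\tau N}{(1+\eta)Mg(0)E[W^2\mid u=0]} .
$$
Take $j=1$, $b=\Lambda/\ell$, $\lambda=\eta\Lambda/4$ and $n=M\Lambda$.

*Tuning C (random sampling).* Take $\rho=N/M$. Let $b_*=0$ if $j=0$ and $b_*=\max\{N/M,\varepsilon\}$ if $j=1$. With $L=-\log\max\{b_*,\sqrt{s/N}\}$, take $b=\max\{Lb_*,\ell^5\sqrt{s/N}\}$, $\lambda=u_0/2$ and $n=NL$.

**Comment 2. The conditional density.** The accuracy required of $\hat f$ is stated in Condition D below. It can be achieved, for example, when $f$ is an unknown constant. Run Step 2 on half of $I_0$. Over the units of the other half with $\lambda<u_i\le2\lambda$, average
$$
N^{1/3}\rho_i^{-1}R_it_i\,I(0<y_i-w_i'\hat\gamma\le N^{-1/3}).
$$
For Tunings A to C, (A.2), Lemma 2 and Bernstein's inequality bound the error by a power of $\ell$ times $N^{-1/3}+\sqrt{s/N}$, which suffices.

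**Comment 3. Partialling out.** Step 4 replaces the Lasso of $d$ on $x$ in Hong (2023), so that projection need not be sparse. Since $f_i$ is the density of the latent error, the derivative of the mean score is $-f_iw_i$. For this reason $\hat H$ omits the factor $t_i$ that appears in Hong's equation (6).

### 3.3 Asymptotic properties

#### 3.3.1 Regularity conditions

Let $c,C,\kappa$ and $u_0<\min(\tau,1-\tau)/2$ be positive constants. Fix the law of $X$ and the function $f$. The model $\mathcal P_K$ consists of all distributions of Section 2 that have this law and this $f$ and satisfy the following:

- $\gamma_0$ has at most $s$ nonzero entries and $\|\gamma_0\|_\infty\le1$;
- $f_e(\cdot\mid d,z)$ is bounded by $K$, is $K$-Lipschitz, and is at least $1/K$ at zero.

*Condition AS.* $N\le M\le N^C$, $p\le N^C$, $1\le s\le\min(p,N^{1/2-\kappa})$ and $\varepsilon\to0$.

*Condition M.* (1) $E\exp\{(w'v)^2/C\}\le2$ for every unit vector $v$, both unconditionally and given any $u\in[-u_0,u_0]$. (2) $c\le f\le C$, and on $[-u_0,u_0]$ we have $c\le g\le C$ and $|g(u)-g(0)|\le C|u|$. (3) For $0\le u\le u_0$ there are random vectors $Z_u$, distributed as $fw$ given $u$, with $E(v'Z_u)^2\ge c$ and $E\{v'(Z_u-Z_0)\}^2\le Cu$ for every unit vector $v$.

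*Condition D.* $|\hat f-f|\le s^{-1/2}\ell^{-6}$ uniformly on $\{0<u\le u_0\}$, with overwhelming probability, uniformly over $\mathcal P_K$.

*Condition T.* (1) $N\lesssim n\le N^{O(1)}$, $\varepsilon/b\to0$ and $\ell^5\sqrt{s/n}\lesssim b\le\lambda\le u_0/2$. If $j=0$, also $\varepsilon\lesssim\ell^{-2}n^{-1/2}$. (2) $ME\omega\lesssim n$, and the eigenvalues of $H=(M/n)E[\omega f^2ww']$ are bounded away from zero and infinity. (3) $\omega\lesssim n/(s^2\ell^{16})$ everywhere, and $\omega\gtrsim n/(M\lambda\ell)$ on $\lambda<u\le2\lambda$.

*Condition L.* Let $w^\circ$ be the first $s$ coordinates of $w$. (1) $P(\|w^\circ\|^2<cs)\le Ce^{-cs}$. (2) $\delta_2$ and $\delta_4$ are supported on these coordinates.

The Appendix verifies Condition T for the three tunings. Condition L is used only for lower bounds. Its first part says that the controls really have $s$ dimensions, and its second is the usual sparsity of the projection.

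The substantive restriction is the rank condition in M(3). It holds, for example, when the censoring point has a continuous shifter that is excluded from $w$. It fails when the margin is a hyperplane in $w$, as with a constant censoring point or a logit in $w$ alone. Section A.8 shows that it cannot be dropped.

#### 3.3.2 Main results

The first result gives inference at the effective sample size $n$.

**Theorem 1.** *Under Conditions AS, M, D and T, for each $K$ and uniformly over $\mathcal P_K$,*
$$
\sqrt n\,(\tilde\theta-\theta_0)/\hat\sigma\overset{d}{\to}N(0,1),\qquad \hat\sigma^2\le\sigma^2+o_P(1),\qquad nE(\tilde\theta-\theta_0)^2\le\sigma^2+o(1),
$$
*where $\sigma^2=\iota'H^{-1}\iota$.*

**Corollary 1.** *Under the same conditions, the coverage of $\tilde\theta\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ tends to $1-\alpha$ uniformly over $\mathcal P_K$.*

Let $\mathcal R_K^{\rm opt}$ be the infimum of $\sup_{\mathcal P_K}E(\check\theta-\theta_0)^2$ over all designs and estimators $\check\theta$. Let $\mathcal R_K^{\rm ran}$ be the infimum over estimators under random sampling. These procedures may use $s$, $\varepsilon$, $f$ and the law of $X$. I write $\mathcal R\simeq a_N$ if
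$$
\limsup_N\mathcal R_K/a_N\le1\ \text{ for every }K,\qquad \lim_{K\to\infty}\liminf_N\mathcal R_K/a_N=1 .
$$

**Theorem 2.** *Suppose Conditions AS, M and L(1) hold.*

*(i) For every sufficiently large $K$, $\ \ell^{-7}r_N^*\lesssim\mathcal R_K^{\rm opt}\lesssim\ell^{10}r_N^*$, where*
$$
r_N^*=\frac1M+\frac s{N^2}+\frac\varepsilon N+\min\Big\{\varepsilon^2,\frac1{\sqrt{MN}}\Big\}.
$$
*Tuning A attains the upper bound.*

*(ii) Suppose also that L(2) holds, $M\ge N^{1+\kappa}$, $\varepsilon\ge\ell^2(MN)^{-1/4}$ and $\varepsilon+s/N\le N^{-\kappa}\sqrt{N/M}$. Then*
$$
\mathcal R^{\rm opt}\simeq(1-\tau)\sqrt{\frac{3\tau}{2B_4MN}} .
$$
*Tuning B attains this value up to a factor $1+O(\eta)$.*

The fourth power in $B_4$ arises because a unit with residual treatment $a=fw'\delta_4$ contributes information proportional to $a^2$, and is worth measuring over a range of $u$ whose length is also proportional to $a^2$.

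**Theorem 3.** *Suppose Conditions AS, M and L hold.*

*(i) If $\varepsilon\le\ell^{-3}N^{-1/2}$ and $s\le N^{1/3-\kappa}$, then*
$$
\mathcal R^{\rm ran}\simeq\frac{2}{B_2N\log(N/s)} .
$$

*(ii) If $\varepsilon\ge\ell^2N^{-1/2}$ and $M/N\to\infty$, then*
$$
\mathcal R^{\rm ran}\simeq\frac1{B_2N\log\min\{M/N,\ 1/\varepsilon,\ \sqrt{N/s}\}} .
$$
*Tuning C attains these values, with $j=0$ in (i) and $j=1$ in (ii).*

Part (i) covers a single sample with known $\pi$. If $s=N^a$, the variance is $1/(1-a)$ times that of a fixed-dimensional problem with the same $B_2$. The proof shows that knowing which controls are relevant does not remove this loss.

## 4 An example

Let $\tau=1/2$ and let $x$ contain an intercept. Let the other regressors be centered Gaussian, with covariance eigenvalues bounded away from zero and infinity. Let $c_i=w_i'\gamma_c+\zeta_i$ with $\|\gamma_c-\gamma_0\|\le C$, where $e_i$ and the excluded shifter $\zeta_i$ are standard normal and independent of each other and of $w_i$. Then $\pi_i=\Phi\{w_i'(\gamma_0-\gamma_c)-\zeta_i\}$. Take the law of $X$ generated by $\hat\pi=\pi$.

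Given $u$, the nonconstant regressors are Gaussian with a well-conditioned covariance that does not depend on $u$ and a mean that is smooth in $u$. Hence Conditions M and L(1) hold. Both minima in (4) are attained by the regression of $d$ on $x$ at the margin, so L(2) holds when that regression involves only the first $s$ coordinates. With $\sigma_d^2=\operatorname{Var}(d\mid x,u)$,
$$
B_2=g(0)f^2\sigma_d^2,\qquad B_4=3g(0)f^4\sigma_d^4 .
$$

Suppose $\gamma_c=\gamma_0$, so that $\pi$ is uniform and independent of $w$. A conventional sample of $2N$ units contains $N$ outcomes on average, and its Newey–Powell variance is $1/(4f^2\sigma_d^2N)$. Theorem 2(ii) gives
$$
\frac1{4f^2\sigma_d^2\sqrt{MN}} .
$$
Here $N$ well-chosen outcomes are asymptotically worth exactly $\sqrt{MN}$ conventional ones. These are limits, and I have not assessed their finite-sample accuracy by simulation.

## 5 Conclusion

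When censoring points vary separately from the regressors, data on censoring status alone can raise the rate at which a quantile treatment effect is estimated. The gain is logarithmic under random sampling and polynomial when outcomes are measured near the margin. It is limited by the size of the status sample, the accuracy of the first stage and the number of relevant controls.

The results assume exact sparsity, and the tunings use bounds on $s$ and $\varepsilon$. The lower bounds use error heterogeneity that $X$ does not explain, and they assume nothing about $\pi$ beyond its distance from $\hat\pi$. They do not cover smaller models, or sequential designs that react to outcomes already measured.

# Appendix

## A Proofs

I drop the index $i$ when convenient. Three standard facts are used.

*Bernstein's inequality.* Consider $N^{O(1)}$ sums of independent centered terms, each sum having variance at most $\varsigma^2$ and terms bounded by $B$. Then
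$$
\max|\text{sum}|\lesssim\varsigma\ell+B\ell^2, \tag{A.1}
$$
both in $L^{\ell^2}$ norm and, by Markov's inequality, with overwhelming probability.

*Contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $(h_i,a_i)$ be independent, where $h_i$ is a 1-Lipschitz function with $h_i(0)=0$ and $a_i$ is a vector. Then $\sup_{\|\Delta\|_1\le D}|\sum_i\{h_i(a_i'\Delta)-Eh_i(a_i'\Delta)\}|$ has $L^k$ norm at most $4D$ times that of $\|\sum_i\pm a_i\|_\infty$, with independent random signs.

*Fisher information.* It is convex in the density. Also, a nonnegative $C^2$ function $h$ on $\mathbb R$ satisfies $h'^2\le2\|h''\|_\infty h$.

Condition M gives $\|\delta_k\|\lesssim1$ and $B_k\asymp1$.

### A.1 Proof of Lemma 1

Equation (3) follows from $t\hat h+(t-\hat\pi)(1-\tau)/\hat\pi=t-(1-\tau)$. When $u>2\varepsilon$,
$$
P(c_i-w'\gamma_0<e\le0\mid d,z)=\pi-(1-\tau)\ge u/2 .
$$
So $e>0$ implies $t=1$, and at $\gamma_0$ the first term of (3) has conditional mean zero and variance $\bar\tau$.

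Write $\bar\pi=E[\pi\mid X]$. Given $X$, the variable $A(\gamma_0)$ equals $\hat h$ with probability $1-\tau$, equals $\hat h-1$ with probability $\bar\pi-(1-\tau)$, and is zero otherwise. Therefore
$$
E[A(\gamma_0)\mid X]=(\hat\pi-\bar\pi)(1-\hat h),\qquad E[A(\gamma_0)^2\mid X]=(1-\tau)\hat h+(\bar\pi-\hat\pi)(1-\hat h)^2 .
$$
The two moment bounds follow because $R$ is independent of $(t,y)$ given $X$. The last claim follows from $u\le\hat h\le\tau$. ∎

In $\mathcal P_K$ the first display also gives $c_i-w'\gamma_0\le-u/(2K)$. Hence, given $X$ with $u>2\varepsilon$,
$$
\text{the sub-density of $e$ on $\{t=1\}$ is $K$-Lipschitz on $(-u/(2K),\infty)$ and equals $f$ at }0. \tag{A.2}
$$

### A.2 The preliminary estimator

**Lemma 2.** *Under Conditions AS, M and T there is $r\asymp\ell^3\sqrt{s/n}$ such that, with overwhelming probability, $\|\hat\gamma-\gamma_0\|\le r$ and $\|\hat\gamma-\gamma_0\|_1\le3\sqrt s\,r$.*

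*Proof.* Let $\alpha=\ell^3n^{-1/2}$ and $\chi_i=I(\lambda<u_i\le2\lambda,\ \|w_i\|_\infty\le\ell)$. With overwhelming probability $\|w_i\|_\infty\le\ell$ for all $i$. The check function satisfies
$$
\varrho_h(e-a)-\varrho_h(e)=-a\{h-I(e\le0)\}+\int_0^a\{I(e\le x)-I(e\le0)\}\,dx,
$$
and the integral is nonnegative. Therefore $\mathcal L(\gamma_0+\Delta)-\mathcal L(\gamma_0)\ge-\Psi'\Delta+\mathcal Z(\Delta)$, where
$$
\Psi=\frac1{M_0\lambda}\sum_{I_0}\chi_i\psi_i(\gamma_0)w_i,\qquad \mathcal Z(\Delta)=\frac1{M_0\lambda}\sum_{I_0}a_i\int_0^{w_i'\Delta}\{I(e_i\le x)-I(e_i\le0)\}\,dx .
$$
Here $a_i=\chi_i\rho_i^{-1}R_it_iI(|e_i|\le c_1\lambda)$ for a small constant $c_1$.

On the strip, Lemma 1 and T(3) give $\lambda/\rho\lesssim V\lesssim M\lambda\ell/n$. Both $E[\psi(\gamma_0)^2\mid X]$ and $E[a^2\mid X]$ are $\lesssim V$. So each coordinate of $\Psi$, and of $(M_0\lambda)^{-1}\sum\pm a_iw_i$, has variance $\lesssim\ell^2/n$ and terms $\lesssim\ell^3/(n\lambda)\lesssim\ell^{-2}n^{-1/2}$. Also $\|E\Psi\|_\infty\lesssim(1-j)\varepsilon\lesssim n^{-1/2}$. By (A.1) and contraction, with overwhelming probability,
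$$
\sup_{\|\Delta\|_1\le3\sqrt s\,r}\{|\Psi'\Delta|+|\mathcal Z(\Delta)-E\mathcal Z(\Delta)|\}\lesssim\alpha\sqrt s\,r/\ell .
$$

Let $\|\Delta\|\le r$, so that $\ell\|\Delta\|=o(\lambda)$. By (A.2), a summand of $\mathcal Z$ with $|w'\Delta|\le\ell\|\Delta\|$ has conditional mean at least $\chi f(w'\Delta)^2/4$. By M(1), this restriction and $\|w\|_\infty\le\ell$ remove only $o(\|\Delta\|^2)$ from $E[(w'\Delta)^2\mid u]$. Hence $E\mathcal Z(\Delta)\ge c_2\|\Delta\|^2$ for a constant $c_2>0$.

Set $r=4\alpha\sqrt s/c_2$. On the convex set $\{\|\Delta\|\le r,\ \|\Delta\|_1\le3\sqrt s\,r\}$, the penalized objective exceeds its value at $\gamma_0$ by at least
$$
c_2\|\Delta\|^2+\alpha(\|\Delta\|_1-2\sqrt s\|\Delta\|)-o(\alpha\sqrt s\,r).
$$
This is positive if $\|\Delta\|=r$ or $\|\Delta\|_1=3\sqrt s\,r$. Since the objective is convex and $\gamma_0$ is feasible, $\hat\gamma-\gamma_0$ lies in the set. ∎

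### A.3 Proof of Theorem 1

**Step 1. The debiasing direction.** Condition on the data in $I_0$, on the events of Lemma 2 and Condition D. Then $E\hat H=H+o(1)$ in operator norm, so $m^*=(E\hat H)^{-1}\iota$ has bounded norm. Put $\Delta=\hat\gamma-\gamma_0$. With overwhelming probability, for all $i\in I_1$,
$$
\|w_i\|_\infty\le\ell,\qquad |w_i'm^*|\le\ell,\qquad |w_i'\Delta|\le\ell r=o(b).
$$

Truncating at the first two bounds changes expectations by less than any power of $N$. After truncation, T(2) and T(3) show that each coordinate of $\hat Hm^*$ has variance $\lesssim s^{-2}\ell^{-12}$ and terms $\lesssim s^{-2}\ell^{-14}$. By (A.1), $m^*$ satisfies the constraints of Step 4 of the algorithm.

The same argument gives $m^{*\prime}\hat Hm^*=\sigma^2+o(1)$, $\hat H_{11}\lesssim1$ and $n^{-1}\sum_{I_1}\omega_i\lesssim1$. Since $(\iota'\hat H\hat m)^2\le\hat H_{11}\hat\sigma^2$, we obtain $1\lesssim\hat\sigma^2\le\sigma^2+o(1)$ with overwhelming probability.

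**Step 2. Expansion.** Condition also on $(X_i)_{i\in I_1}$, on these events. This fixes $k_i=n^{-1}\omega_i\hat f_iw_i'\hat m$, which satisfy
$$
\sum|k_i|\lesssim\ell,\qquad \sum k_i^2V_i=\hat\sigma^2/n .
$$
By (A.2),
$$
\psi_i(\hat\gamma)=\psi_i(\gamma_0)-f_iw_i'\Delta+O\{(w_i'\Delta)^2\}+\zeta_i,
$$
where the $\zeta_i$ are independent and centered. Their variances are at most $K|w_i'\Delta|/\rho_i\lesssim V_i\ell r/b=o(V_i)$. Before truncation, therefore,
$$
\tilde\theta-\theta_0=\sum k_i\psi_i(\gamma_0)+(\iota-\hat H\hat m)'\Delta+\sum k_i\big[(\hat f_i-f_i)w_i'\Delta+O\{(w_i'\Delta)^2\}\big]+\sum k_i\zeta_i .
$$

The second term is $\lesssim\sqrt s\,r/(s\ell^4)=o(n^{-1/2})$. The third is $\lesssim\ell^{-4}s^{-1/2}r+\ell^3r^2=o(n^{-1/2})$. The fourth has variance $o(1/n)$.

By Lemma 1, the first term has mean $\lesssim(1-j)\ell\varepsilon=o(n^{-1/2})$ and variance $\{1+O(\varepsilon/b)\}\hat\sigma^2/n$. Its summands are independent and bounded by a multiple of $\ell/(nb)=o(n^{-1/2})$. The Lindeberg theorem gives the normal limit, and the same bounds give the conditional mean squared error.

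Truncation does not increase the error or change its limit law. It also makes the contribution of the excluded events $O(N^{-A})$ for every $A$. All bounds are uniform over $\mathcal P_K$, so Corollary 1 follows as well. ∎

### A.4 Upper bounds in Theorems 2 and 3

The minimax problem allows $\hat f=f$. It remains to check Condition T and to compute $1/\sigma^2=\min_{v_1=1}v'Hv$.

**Tuning A.** Since $\lambda\gtrsim N/M$, a small $c'$ ensures $\rho\le1$ and meets the budget. If $j=1$ then $\rho\lesssim\lambda$. So for either $j$, on the strip,
$$
V\asymp\lambda/\rho,\qquad \omega\asymp n/(M\lambda)\lesssim n/N .
$$
This gives T(2) and T(3). Condition T(1) follows from the definition of $\lambda$ and from $\lambda_0\ge(\ell^4N\varepsilon^2\cdot\ell^{10}/N)^{1/2}=\ell^7\varepsilon$. The risk is therefore $\lesssim\lambda/N\lesssim\ell^{10}r_N^*$.

**Tuning B.** Here $\Lambda\asymp\sqrt{N/M}\to0$, and $b^2n\asymp N\Lambda/\ell^2$, so T(1) holds. Uniformly over $u>b$,
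$$
\omega=\{1+o(1)\}\frac{\rho}{\bar\tau\rho+u}=\frac{1+o(1)}{\bar\tau}\Big(1-\sqrt{\frac u{\Lambda W}}\Big)_+ ,
$$
which gives T(3).

Let $a_0=\delta_4'Z_0$ and $W_0=\eta+\min(a_0^2,K_\eta)$. Substitute $u=\Lambda x$ in the expectations. The factors multiplying $(v'Z_u)^2$ are bounded and Lipschitz in $\delta_4'Z_u$, so Condition M allows $Z_u$ to be replaced by $Z_0$. Using $\int_0^W(1-\sqrt{x/W})\,dx=W/3$ and $\int_0^W(\sqrt{Wx}-x)\,dx=W^2/6$,
$$
v'Hv=\frac{g(0)E[W_0(v'Z_0)^2]}{3\bar\tau}+o(\|v\|^2),\qquad ME[\rho\pi]=\{1+o(1)\}\frac{M\Lambda^2g(0)EW_0^2}{6\tau}=\frac{\{1+o(1)\}N}{1+\eta}.
$$
So T(2) and the budget hold.

By the moment bounds in Condition M, we can choose $K_\eta$ so that $E[(a_0^2-K_\eta)_+(v'Z_0)^2]\le\eta E(v'Z_0)^2$ for all $v$. When $v_1=1$, the first-order condition for (4) gives $E[a_0^3(v-\delta_4)'Z_0]=0$. Therefore
$$
E[W_0(v'Z_0)^2]\ge E[a_0^2(v'Z_0)^2]\ge Ea_0^4 .
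$$
Also $EW_0^2\le Ea_0^4+O(\eta)$. It follows that
$$
\frac n{\sigma^2}\ge\{1+o(1)\}\frac{M\Lambda B_4}{3\bar\tau}\ge\frac{1-O(\eta)-o(1)}{1-\tau}\sqrt{\frac{2B_4MN}{3\tau}} .
$$

**Tuning C.** We have $L\to\infty$, $L\le\ell$ and $\log(1/b)/L\to1$. For $u>b$, $\rho V=u\{1+O(u+1/L)\}$. By Condition M,
$$
v'Hv=\frac1L\int_b^{u_0}\frac{g(u)E(v'Z_u)^2}{\rho V}\,du=g(0)E(v'Z_0)^2+o(\|v\|^2).
$$
So T(2) holds and $\sigma^2B_2\to1$. Condition T(1) is immediate, and $\omega\asymp N/M$ on the strip. The upper bound in T(3) follows from $\omega\le1/\bar\tau$ when $j=1$. When $j=0$ it follows from $\omega\lesssim1/b$ and $s\le N^{1/3-\kappa}$. ∎

### A.5 Least favorable distributions

Fix $\eta>0$. Choose a smooth nonincreasing function $G$ that equals one on $(-\infty,x_0]$ and zero on $[x_1,\infty)$, with $0<x_0<x_1$, such that
$$
\int_0^\infty G=1,\qquad \int G'^2/G\le1+\eta .
$$
To obtain one, approximate $e^{-x/2}$ in $H^1(0,\infty)$ by smooth nonincreasing functions that equal one near zero and have bounded support, then square and rescale. Let $S$ have density $-xG'(x)$. This density has finite Fisher information, and $E[S^{-1}I(S>x)]=G(x)$. In particular $ES^{-1}=1$.

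Let $\xi$ have a positive Lipschitz density $\varphi\le1$ with finite Fisher information and distribution function $F$. Require $F(0)=\tau$ and $\varphi=1$ on $[-u_0,u_0]$. Put $\xi_u=F^{-1}(\tau-u)$. Then $\xi_u=-u$ for $|u|\le u_0$, and $|\xi_u|\ge|u|$ always.

Let $X,S,\xi$ be independent, with $S$ an unrecorded component of $z$. Let $f_*=f$ on $\{u>0\}$ and $f_*=\eta_1$ on $\{u\le0\}$, for a small constant $\eta_1$. For a function $q=q(X)\in[0,1]$, set
$$
\vartheta=f_*w'\gamma,\qquad f_*y^*=\vartheta+S\xi,\qquad f_*c_i=q\vartheta+S\xi_u . \tag{A.3}
$$
Thus $q$ is the fraction of a shift in the quantile that the censoring point follows.

The error density is $(f_*/S)\varphi(f_*e/S)$, whose average at zero is $f_*$. Also $|\pi-\hat\pi|\le(1-q)|\vartheta|/x_0$. So (A.3) belongs to $\mathcal P_K$ for large $K=K(\eta)$, provided that $\gamma$ is admissible and $(1-q)|\vartheta|\le x_0\varepsilon$.

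Let $J^t$ be the Fisher information for $\vartheta$ in $t$ given $X$. Let $J$ be the information in $y$ given $X$ and $t=1$.

**Lemma 3.** *There are $u_1>0$ and $C_\eta$, not depending on $\eta_1$, with the following property. If $u\ne0$, and either $q=1$ or $\max(|u|,|\vartheta|)\le u_1$, then $\bar\pi=\hat\pi+(1-q)\vartheta$ and*
$$
J^t=\frac{(1-q)^2}{\bar\pi(1-\bar\pi)},\qquad J\le C_\eta\Big(\frac{q^2}{|u|}+1\Big),\qquad \bar\pi J\le(1+\eta)\frac{q^2}u+C_\eta\ \text{ if }u>0 .
$$

*Proof.* Take $u_1=u_0x_0/(1+x_1)$. We have $\pi=1-F\{\xi_u-(1-q)\vartheta/S\}$, and $F$ is linear on the relevant range when $q<1$. This gives the formulas for $\bar\pi$ and $J^t$.

Suppose $|u|\le u_1$. The sub-density of $Y=f_*y$ on $\{t=1\}$ is
$$
\nu_\vartheta(Y)=E\big[S^{-1}\varphi\{(Y-\vartheta)/S\}\,I(Y-q\vartheta>-uS)\big],
$$
and $\bar\pi J\le\int(\partial_\vartheta\nu_\vartheta)^2/\nu_\vartheta$. On $\{Y-q\vartheta\le x_1|u|\}$, the factor $\varphi$ equals one wherever the indicator is nonzero. On this region,
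$$
\nu_\vartheta(Y)=G\Big(\frac{q\vartheta-Y}u\Big)\ \text{ if }u>0,\qquad \nu_\vartheta(Y)=1-G\Big(\frac{Y-q\vartheta}{|u|}\Big)\ \text{ if }u<0 .
$$
The region contributes at most $(1+\eta)q^2/u$ in the first case. In the second it contributes $(q^2/|u|)\int G'^2/(1-G)$, and this integral is finite. Outside the region, $\nu_\vartheta$ is the density of $\vartheta+S\xi$, whose information is bounded by convexity.

Suppose $|u|>u_1$, so that $q=1$. Given $t=1$, the law of $\xi$ is a mixture of a fixed smooth bump on $(-u_1,u_1)$, possibly with weight zero, and a law on $\{|\xi|\ge u_1/2\}$. For the first component, conditioning on $S$ bounds the location information of $S\xi$. For the second, conditioning on $\xi$ does so. Convexity gives $J\le C_\eta$. ∎

Fix $\eta_1\le1$ with $C_\eta\eta_1^2\le\eta$. Suppose $b_0\to0$ and $q=1$ on $\{|u|>b_0\}$. Integrating Lemma 3 with Condition M gives, uniformly in $v$,
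$$
E[\bar\pi Jf_*^2(w'v)^2I(|u|>b_0)]\le\log(1/b_0)\big[g(0)E(v'Z_0)^2+\{O(\eta)+o(1)\}\|v\|^2\big]. \tag{A.4}
$$

I use the van Trees inequality in directional form. Let $\mathsf p$ be the joint density of a parameter and the data, under a compactly supported $C^1$ prior. Suppose $\mathsf p$ is absolutely continuous along lines in direction $v$. Integration by parts gives $E[(\check\theta-\theta)\partial_v\log\mathsf p]=\partial_v\theta$, so
$$
E(\check\theta-\theta)^2\ge(\partial_v\theta)^2/E(\partial_v\log\mathsf p)^2 . \tag{A.5}
$$
The denominator is the information of the prior plus the average information of the data. No regularity in other directions is needed. The squared cosine prior on $[-D,D]$ has information at most $10/D^2$.

### A.6 Three submodels

Let $\delta$ be supported on the first $s$ coordinates, with first coordinate one and $\|\delta\|\lesssim1$. Put $a_i=f_{*i}|w_i'\delta|$.

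In Models I and II, $\gamma=\theta\delta$ and $\theta$ has the squared cosine prior on $[-D,D]$. The design contributes a likelihood factor that is free of $\theta$, and the outcome scores are centered given phase one. So the information in the data is
$$
E\sum_{i\le M}a_i^2\,(J_i^t+R_it_iJ_i). \tag{A.6}
$$
In these two models I condition on the ancillary event $\max_i|w_i'\delta|\le\ell$. Its probability tends to one, so the bounds change by a factor $1+o(1)$.

**Model I (the selection probability moves).** Use (A.3), with $q<1$ only where $|u|\le u_1$ and $|w'\delta|\le\ell$. Take $D$ to be a small multiple of $\varepsilon/\ell$. The model lies in $\mathcal P_K$, Lemma 3 applies, and the prior information is $\lesssim\ell^2/\varepsilon^2$.

**Model II (the margin is blurred).** Take $q\equiv1$ and $D=1/\|\delta\|_\infty$. On $\{|u|\le\varepsilon\}$, replace $S$ by one and $\xi_u$ by $-u-\varepsilon\zeta$. Here $\zeta$ is an independent unrecorded component of $z$, with a smooth density supported in $[-1,1]$. On this strip $\pi=\hat\pi+\varepsilon\zeta$, and $Y-\vartheta$ has sub-density $\varphi(x)P\{\zeta>-(x+u)/\varepsilon\}$. Its information is $\lesssim1/\varepsilon$. Hence $J\lesssim1/\max(|u|,\varepsilon)$ for every unit.

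**Model III (the controls absorb the edge).** Take $q\equiv1$, so that $\pi=\hat\pi$. Replace $S$ by one on a strip $\{|u|\le b_0\}$, where $b_0\to0$. Give the first $s$ coordinates of $\gamma$ independent squared cosine priors on $[-1,1]$, and set the rest to zero.

On the strip the outcome density jumps. Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. Mark an uncensored unit in the strip as *rough* with probability $1-\chi(\xi/b_0)$. Given $X$ and $t=1$, this happens with probability $\lesssim b_0$. The other uncensored units in the strip have sub-density $\varphi(x)\chi(x/b_0)$, whose information is $\lesssim1/b_0$. For these units, $J$ now denotes the information given the mark.

The joint law of phase one, the indicators $R_i$ and the marks is free of $\gamma$. Reveal the marks, which can only lower the Bayes risk, and condition on all of these variables. Let $\mathcal B$ be the set of measured uncensored units in the strip, and let $\mathcal A\subset\mathcal B$ be the rough ones. Let $\Pi_{\mathcal A}$ project $\mathbb R^s$ onto the span of $\{w_i^\circ:i\in\mathcal A\}$, and put $v=\delta-\Pi_{\mathcal A}\delta$.

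The likelihood factors of the rough units are constant in direction $v$. So by (A.5) the conditional Bayes risk is at least
$$
\frac{v_1^2}{\mathcal I+10\|v\|^2},\qquad \mathcal I=\sum_{i\notin\mathcal A}R_it_iJ_if_{*i}^2(w_i'v)^2,\qquad J_i\lesssim\frac1{\max(|u_i|,b_0)} . \tag{A.7}
$$

**Lemma 4.** *With probability tending to one, for every set $B$ of units and every unit vector $\bar v\in\mathbb R^s$,*
$$
\sum_{i\in B}(w_i^{\circ\prime}\bar v)^2\lesssim s+|B|\ell . \tag{A.8}
$$
*If L(1) holds and $b_0E|\mathcal B|\lesssim s/\ell^6$, then $\|v-\delta\|\to0$ in probability, uniformly over such designs.*

*Proof.* For fixed $B$ and $\bar v$, M(1) gives $E\exp\{\sum_B(w_i^{\circ\prime}\bar v)^2/C\}\le2^{|B|}$. A union bound over a $1/2$-net of at most $5^s$ vectors, and over the at most $M^{|B|}$ sets of each size, proves (A.8).

Let $b_1\asymp b_0$ bound the probability that a member of $\mathcal B$ is rough. Given phase one and the $R_i$, draw $m\sim\text{Poisson}(2b_1|\mathcal B|)$ and then $m$ independent uniform members of $\mathcal B$. Each member is drawn independently with probability $1-e^{-2b_1}\ge b_1$, so the drawn set can be coupled to contain $\mathcal A$. Since $\|\Pi_B\delta\|$ increases with $B$, it is enough to bound the projection for the drawn set.

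We have $Em\lesssim s/\ell^6$. If $s\le\ell^5$, then $m=0$ with probability tending to one, and we are done. Otherwise $m\le k:=s/\ell^3$ with probability tending to one.

For a fixed set $B$ with $|B|\le k$ and a unit $i\notin B$, a net argument gives $P(\|\Pi_Bw_i^\circ\|^2>cs/2)\le2\cdot5^ke^{-cs/(8C)}$. There are at most $(M+1)^{k+1}$ such pairs. Together with L(1), this shows that with probability tending to one
$$
\|w_i^\circ-\Pi_Bw_i^\circ\|^2\ge cs/2\quad\text{for all such }(B,i).
$$

Adding $i$ to $B$ raises $\|\Pi_B\delta\|^2$ by $\{w_i^{\circ\prime}(\delta-\Pi_B\delta)\}^2/\|w_i^\circ-\Pi_Bw_i^\circ\|^2$, and a repeated draw adds nothing. By (A.8), each of the first $k$ draws therefore adds $\lesssim(s+|\mathcal B|\ell)/(s|\mathcal B|)$ in expectation. On the events above, the expected total is $\lesssim b_0+b_0\ell E|\mathcal B|/s\to0$. ∎

### A.7 Lower bounds in Theorems 2 and 3

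**Theorem 2.** Fix any design. In Model I, let $\Lambda=o(\ell^{-2})$. Put $U=\Lambda a^2$ if $u>0$ and $U=C_\eta\Lambda a^2$ if $u\le0$. Where $0<|w'\delta|\le\ell$, set $q^2=\min(1,|u|/U)$, and set $q=1$ elsewhere. Then $q<1$ only where $|u|\lesssim\Lambda\ell^2=o(1)$.

By Lemma 3, every unit satisfies
$$
a^2J\le\frac{1+\eta+o(1)}{(1-\tau)\Lambda}.
$$
The outcome part of (A.6) is at most $N$ times this bound, whichever units are measured.

For $u>0$ we have $a(1-q)\le(a-\sqrt{u/\Lambda})_+$, and $\int_0^\infty(a-\sqrt x)_+^2dx=a^4/6$. Substitute $u=\Lambda x$ and use Condition M. The status part of (A.6) on $\{u>0\}$ is then at most $M\Lambda\{g(0)E(\delta'Z_0)^4+o(1)\}/(6\bar\tau)$. On $\{u<0\}$, the same substitution and M(1) give $O(M\Lambda C_\eta\eta_1^4)=O(M\Lambda\eta)$. By (A.5),
$$
\frac1{\mathcal R_K^{\rm opt}}\le\{1+O(\eta)+o(1)\}\Big\{\frac{M\Lambda g(0)E(\delta'Z_0)^4}{6\bar\tau}+\frac N{(1-\tau)\Lambda}\Big\}+O\Big(\frac{\ell^2}{\varepsilon^2}\Big). \tag{A.9}
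$$

For part (ii), take $\delta=\delta_4$ and $\Lambda^2=6\tau N/(MB_4)$. The expression in large braces equals $(1-\tau)^{-1}\sqrt{2B_4MN/(3\tau)}$, and the last term is $o(\sqrt{MN})$. Letting $\eta\downarrow0$, and hence $K\uparrow\infty$, proves (ii).

For part (i), take $\delta=\iota$ and fix $\eta$. The terms of $r_N^*$ come from the three models, the first two being needed only if $\varepsilon>0$.

- In Model I, take $\Lambda=\ell^{-3}\sqrt{N/M}$ in (A.9). This gives $\mathcal R_K^{\rm opt}\gtrsim\ell^{-3}\min\{\varepsilon^2,(MN)^{-1/2}\}$.
- In Model II, (A.6) is $\lesssim N\ell^2/\varepsilon$. This gives $\mathcal R_K^{\rm opt}\gtrsim\ell^{-2}\varepsilon/N$.
- In Model III, take $b_0=s/(N\ell^6)$. Lemma 4 applies because $E|\mathcal B|\le N$. Applying (A.8) to the measured uncensored units gives $\mathcal I=O_P(N\ell/b_0)$. We can instead apply it to the strip and to each shell $2^kb_0<|u|\le2^{k+1}b_0$, whose expected size is $\lesssim M2^kb_0$. This gives $\mathcal I=O_P(s/b_0+M\ell^2)=O_P(M\ell^6)$. Both bounds are uniform over designs, so (A.7) yields $\mathcal R_K^{\rm opt}\gtrsim\ell^{-7}(s/N^2+1/M)$. ∎

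**Theorem 3.** Take $\delta=\delta_2$. I show that
$$
1/\mathcal R_K^{\rm ran}\le\{1+O(\eta)+o(1)\}B_2N\log(1/b_0) \tag{A.10}
$$
for three values of $b_0$. In each case (A.4) controls the units outside the strip $\{|u|\le b_0\}$.

First use Model III with $b_0=\ell^{-3}\sqrt{s/N}$. Lemma 4 applies because $E|\mathcal B|\lesssim Nb_0$. Condition on $\mathcal A$ and on the covariates of its members, which fixes $v$. The other units are then i.i.d., conditioned on not belonging to $\mathcal A$, an event of probability $1-o(1)$. So the conditional mean of $\mathcal I$ is at most $\{1+o(1)\}N$ times the right side of (A.4), plus $O(N)$ from the strip. Jensen's inequality in (A.7), together with $\|v-\delta\|\to0$ in probability, gives (A.10). This proves (i).

For (ii), also use Model II with $b_0=\varepsilon$. The strip again contributes $O(N)$, so (A.10) holds.

Finally use Model I with $b_0=N/M$. Set $q=0$ where $|u|\le b_0$ and $|w'\delta|\le\ell$, and $q=1$ elsewhere. The strip contributes $O(Mb_0)=O(N)$ to (A.6), and the prior information is $O(\ell^2/\varepsilon^2)=o(N)$. So (A.10) holds once more.

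Taking the smallest of the three bounds and letting $\eta\downarrow0$ completes the proof. ∎

### A.8 The rank condition cannot be dropped

Suppose that, in place of M(3), some $\delta$ as in Section A.6 satisfies $(w'\delta)^2\lesssim|u|$ near the margin. Use (A.3) with $q\equiv1$ and $\gamma=\theta\delta$. By Lemma 3, $J^t=0$ and $a^2J\lesssim1+a^2$. Then (A.5) and (A.6) give $\mathcal R_K^{\rm ran}\gtrsim1/N$ and $\mathcal R_K^{\rm opt}\gtrsim1/(N\ell^2)$, even when $\pi$ is known.
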